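# Time-Varying Polynomial Optimization: The Exact Order of Semidefinite Relaxations along a Generic Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial optimization problem with time-dependent data can be tracked by the parametric semidefinite program obtained by fixing an order in the moment-SOS hierarchy. We determine the order needed for exactness along a generic path of inequality constrained problems, in any dimension and any degree at least two. The order is locally bounded except at finitely many times, at which a component of the feasible set carrying the minimizer shrinks to a point. Near such a time $t^*$ it is asymptotic to $\log(1/|t-t^*|)/(2G)$ on the side where the component has vanished. On the other side it is bounded or asymptotically half as large, according to the shape of the component. Here $G$ is the Green function of the remaining feasible set at the vanishing point. It follows that the relaxation of order $d$ is exact outside time windows whose length is exponentially small in $d$, and we find the exact exponent.

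## 1 Introduction

We consider problems of the form
$$
\min_{x\in\mathbb R^n}\ f_t(x)\quad\text{s.t.}\quad g_{j,t}(x)\ge0,\quad j=1,\dots,m, \tag{POP$_t$}
$$
where the feasible set is compact and the coefficients of the polynomials depend on a time $t$ in a compact interval $T$.

For each order $d$, the moment-SOS hierarchy [9] turns (POP$_t$) into a parametric semidefinite program (SDP). The *exact order* $\operatorname{ord}(t)$ is the least $d$ for which this SDP and (POP$_t$) have the same optimal value. A parametric SDP has a fixed size, so it solves the original problem only at the times where $\operatorname{ord}(t)\le d$. Our goal is to describe the function $\operatorname{ord}(t)$.

## Background and Contribution

Bellon, Henrion, Kungurtsev and Mareček [1] classify the local behaviors of the solution trajectory of a parametric SDP. Their motivation includes relaxations of time-varying nonconvex problems, and their model is the classification of generic one-parameter nonlinear programs by Jongen, Jonker and Twilt [6]. This leaves open when the trajectory of the relaxation follows the problem being relaxed.

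Nie [11] proved that the exact order of a generic single instance is finite. His theorem excludes a hypersurface in the space of data, and a path cannot avoid crossing it. We determine what happens at every generic crossing. There are three kinds of times.

- **Stable time:** the order is bounded nearby. The minimizer may lose strict complementarity, lose linear independence of the active gradients, or jump to another point of equal value.
- **Simplicial island time:** a small component of the feasible set, shaped like a simplex and containing the minimizer, shrinks to a point and disappears.
- **Curved island time:** the same happens to a component shaped like a ball or a lens.

An island time has an *occupied side*, where the component exists, and an *empty side*. Either may come first.

**Theorem 1.1** (Informal statement of Theorem 3.9). *A generic path has finitely many island times, and all other times are stable. At an island time $t^*$, let $G\in(0,\infty)$ be the Green function of the rest of the feasible set, evaluated at the vanishing point. Then*
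$$
\operatorname{ord}(t)\sim\frac{1}{2G}\log\frac1{|t-t^*|}\qquad\text{on the empty side}.
$$
*On the occupied side, the same formula holds with $4G$ in place of $2G$ if the island is curved, and the order is bounded if it is simplicial.*

**Theorem 1.2** (Informal statement of Theorem 3.10). *Along a generic path, the relaxation of order $d$ recovers the global minimizers outside windows of length $e^{-(2G+o(1))d}$ at the island times. The exponent is sharp. On the empty side, within a slightly shorter window, the relaxation stays near the vanished point, far from the feasible set.*

The main step is an iteration in the proof of Theorem 3.7. It amplifies a very weak inequality, valid near the island, at the fastest rate that the growth of polynomials permits.

## Previous Work

- Henrion, Le Franc and Magron [5] are the closest to our work. They study one univariate quadratic problem whose exact order diverges as a parameter tends to zero. They bound the threshold of exactness between two exponentials in $d$ with different bases. Our estimates develop their comparison between the size of a multiplier on the feasible set and at a point outside it. Their example is a simplicial island, and Section 4.2 gives its exact rate.
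- Marshall [10] obtained certificates and degree bounds under boundary Hessian conditions, and Nie's theorem rests on this work. Lemma 2.3 is a variant for moving constraints, which we prove directly. Reading Lagrange multipliers off a certificate is an idea from [11].
- Cifuentes, Agarwal, Parrilo and Thomas [4] give conditions under which an exact relaxation stays exact nearby. Scheiderer [13] bounds the order uniformly in the objective on a fixed compact nonsingular curve.
- The recent papers [16, 17] give sharp degree bounds in terms of a positivity margin, and [18] gives quantitative bounds on the exact order. We obtain an asymptotic equivalent for the exact order itself, including its constant.
- The singularities that we use come from [6]. Curved islands belong to Type 4 there, and simplicial islands to Type 5. We give a separate genericity proof because our data are polynomials of fixed degree.

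## 2 Preliminaries

Subsection 2.1 fixes notation. Subsection 2.2 produces certificates of bounded degree, and Subsection 2.3 bounds the growth of polynomials.

### 2.1 The relaxation and optimality conditions

Fix $D\ge2$ and $R>0$. An *instance* is a tuple $\pi=(f,g_1,\dots,g_m)$ in $\mathbb R[x]_D^{m+1}$. We put $g_0=1$ and always include the fixed ball constraint $g_{m+1}=R^2-|x|^2\ge0$. The feasible set is $K(\pi)$ and the optimal value is $v(\pi)$.

Let $Q_d(g)$ be the cone of polynomials $\sum_{j=0}^{m+1}\sigma_jg_j$, where the $\sigma_j$ are sums of squares and each term has degree at most $2d$. In this count $g_1,\dots,g_m$ have degree $D$. Define
$$
\operatorname{ord}(\pi)=\inf\{d:\ f-v(\pi)\in Q_d(g)\}.
$$
For $2d\ge D$, the relaxation of order $d$ is the primal-dual pair of SDPs
$$
\min\{\ell(f):\ \ell\in\mathbb R[x]_{2d}^*,\ \ell(1)=1,\ \ell\ge0\text{ on }Q_d(g)\},\qquad
\max\{\gamma:\ f-\gamma\in Q_d(g)\}.
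$$
If some point satisfies all constraints strictly, the first SDP is strictly feasible, and the ball constraint makes its feasible set compact. Both optima are then attained and equal. Thus the relaxation is exact if and only if $\operatorname{ord}(\pi)\le d$.

We write LICQ and MFCQ for the linear independence and Mangasarian–Fromovitz constraint qualifications. A *KKT pair* $(z,\lambda)$ consists of a feasible $z$ and $\lambda\ge0$ with $\nabla f(z)=\sum\lambda_j\nabla g_j(z)$ and $\lambda_jg_j(z)=0$ for all $j$. It is *strong* if the Hessian of $f-\sum\lambda_jg_j$ at $z$ is positive definite on
$$
T_\lambda=\{h:\ \nabla g_j(z)\cdot h=0\text{ whenever }\lambda_j>0\}.
$$

**Definition 2.1** (Stable minimizer, cf. [8]). A local minimizer $z$ is *stable* if MFCQ holds at $z$ and every KKT pair $(z,\lambda)$ is strong.

### 2.2 Certificates of bounded degree

Convergence of polynomials means that the degrees are bounded and the coefficients converge. Let $g^k\to g$ be tuples of constraints, and let $K$ be the feasible set of $g$. A sequence $\varphi_k$ is *uniformly certified* if $\varphi_k\in Q_b(g^k)$ for some fixed $b$ and all large $k$. In proofs we often omit the index $k$.

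Putinar's theorem [12] states that, in the presence of the ball constraint, every polynomial positive on $K$ lies in some $Q_b(g)$.

**Lemma 2.2.** *If $\varphi_k\to\varphi$ and $\varphi>0$ on $K$, then $\varphi_k$ is uniformly certified.*

*Proof.* Take a certificate for $\varphi-\eta$, with $\eta>0$ small, and replace $g$ by $g^k$ in it. This writes $\varphi_k$ as an element of $Q_b(g^k)$ plus $\eta+\psi_k$, where $\psi_k\to0$. For each monomial $x^\alpha$ and large $C$, both polynomials $C\pm x^\alpha$ have certificates using only the ball constraint. Hence $\eta+\psi_k$ is uniformly certified. $\square$

**Lemma 2.3.** *Let $\varphi_k\to\varphi$, where $\varphi\ge0$ on $K$ and its zeros in $K$ lie in a nonempty finite set $Z$. Suppose that for each $z\in Z$ there are points $z_k\to z$ and a convergent, uniformly certified sequence $\sigma_{z,k}$ such that*

1. *$\varphi_k-\sigma_{z,k}$ and its gradient vanish at $z_k$;*
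2. *its Hessian at $z_k$ tends to a positive definite matrix.*

*Then $\varphi_k$ is uniformly certified.*

*Proof.* Rotate so that $x_1$ separates the points of $Z$. Put $W_1=\prod_{z\in Z}(x_1-z_{k,1})$. For $i\ge2$ put $W_i=x_i-r_i(x_1)$, where $r_i$ is the Lagrange interpolant that makes $W_i$ vanish at all the $z_k$. The vector $W$ converges. Its limit vanishes exactly on $Z$ and has invertible Jacobian there.

Hermite interpolation gives convergent polynomials $a_z(x_1)$ whose Taylor polynomial of degree two is $1$ at $z_k$ and $0$ at the other chosen points. The polynomial $F=\varphi_k-\sum_za_z^2\sigma_{z,k}$ then has properties 1 and 2 at every $z_k$.

Expand $F$ in the polynomial coordinates $(x_1,W_2,\dots,W_n)$. The term free of $W_2,\dots,W_n$ is divisible by $W_1^2$, and the coefficients of the linear terms are divisible by $W_1$. Hence $F=W^THW$ for a convergent symmetric polynomial matrix $H$. Its limit $\bar H$ is positive definite on $Z$, by property 2.

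Choose $c>0$ and a fixed polynomial matrix $B$ with $B^TB=\bar H-2cI$ on $Z$. Put $E=H-2cI-B^TB$ and $\beta=c-\|E\|_F^2/(4c)$. Then
$$
F=|BW|^2+\frac{|(cI+E/2)W|^2}{c}+\frac{\|E\|_F^2|W|^2-|EW|^2}{4c}+\beta|W|^2 .
$$
The third term is a sum of squares by Lagrange's identity. So $\varphi_k=\sigma+\beta|W|^2$, where $\sigma$ is uniformly certified and the limit of $\beta$ equals $c$ on $Z$.

Choose $\eta>0$ such that $\eta|W|^2<1$ on $K$ in the limit. Put
$$
\chi=(1-\eta|W|^2)^{2N},\qquad S=\eta\sum_{i=0}^{2N-1}(1-\eta|W|^2)^i .
$$
Since $1-\chi=S|W|^2$, we have
$$
\varphi_k=\chi\sigma+|W|^2(\chi\beta+S\varphi_k).
$$
For large fixed $N$, the limit of $\chi\beta+S\varphi_k$ is positive on $K$. This is clear where $\beta>0$. The compact set $K\cap\{\beta\le0\}$ misses $Z$, so on it $S\varphi\ge\eta\varphi$ is bounded away from zero, while $\chi\to0$ uniformly as $N\to\infty$. Lemma 2.2 completes the proof. $\square$

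**Lemma 2.4.** *Let $\pi_k\to\pi$ and $v(\pi_k)\to v(\pi)$, and suppose that $\pi$ has finitely many global minimizers. Suppose that each of them belongs to a strong KKT pair which is a limit of KKT pairs $(z_k,\lambda^k)$ of $\pi_k$. Then $\operatorname{ord}(\pi_k)$ is bounded for large $k$.*

*Proof.* Apply Lemma 2.3 to $\varphi_k=f_k-v(\pi_k)$, with
$$
\sigma_{z,k}=f_k(z_k)-v(\pi_k)+\sum_j\lambda_j^k(1-Mg_j^k)^2g_j^k .
$$
Property 1 follows from the KKT conditions. The limiting Hessian is the Hessian of the Lagrangian plus $4M\sum_j\lambda_j\nabla g_j\nabla g_j^T$. Since the limiting pair is strong, this is positive definite for large $M$. $\square$

**Proposition 2.5.** *If all global minimizers of a feasible instance $\pi$ are stable, then $\operatorname{ord}$ is bounded near $\pi$.*

*Proof.* Stable minimizers are strict local minimizers, so there are finitely many global minimizers. Let $\pi_k\to\pi$. By strictness and MFCQ, each of them is a limit of local minimizers of $\pi_k$ with bounded multipliers [3]. Together with compactness, this gives $v(\pi_k)\to v(\pi)$. Along a subsequence the multipliers converge, and Lemma 2.4 applies. So $\operatorname{ord}(\pi_k)$ cannot tend to infinity. $\square$

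These results hold for any number of constraints of any fixed degree. We will also apply them after adding one constraint $A\ge0$. Substituting one certificate into another gives
$$
A\in Q_d(g)\ \text{ and }\ \varphi\in Q_b(g,A)\quad\Longrightarrow\quad\varphi\in Q_{d+b}(g). \tag{1}
$$

### 2.3 Growth of polynomials

**Definition 2.6** (Green function). For a compact set $S\subset\mathbb R^n$ and $z\in\mathbb R^n\setminus S$, let
$$
G_S(z)=\sup\Big\{\frac{\log|P(z)|}{\deg P}:\ P\in\mathbb R[x]\text{ nonconstant},\ |P|\le1\text{ on }S\Big\}.
$$

This is the value at $z$ of the pluricomplex Green function of $S$ [7]. We need only its definition and Chebyshev's inequality: a polynomial of degree $N$ bounded by $1$ on $[-1,1]$ is bounded by $(|a|+\sqrt{a^2-1})^N$ at a real point $a$ with $|a|>1$.

**Lemma 2.7.** *Let $z$ be an isolated point of $K$. Suppose that $K'=K\setminus\{z\}$ is nonempty and that LICQ holds on $K'$. Then $G=G_{K'}(z)$ lies in $(0,\infty)$. Moreover, for every $\varepsilon>0$ there are $\kappa,\delta>0$ such that every polynomial $\sigma$ of degree at most $N$ satisfies*
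$$
\max_{|x-z|\le\delta}|\sigma(x)|\le e^{(G+\varepsilon)N}\max_{K_\kappa}|\sigma|,\qquad K_\kappa=\{x:\ g_j(x)\ge\kappa,\ 1\le j\le m+1\}.
$$

*Proof.* A multiple of $1-\eta|x-z|^2$, with $\eta$ small, shows that $G>0$. By LICQ, $K'$ contains a ball, so Chebyshev's inequality along a line gives $G<\infty$.

By LICQ and compactness there is $c>0$ with the following property. Each $x\in K'$ has a direction $h$ such that $g_j(x+sh)\ge cs$ for all $j$ and $0\le s\le1$. Choose $\alpha>0$ with $(1+\sqrt\alpha)/(1-\sqrt\alpha)=e^\varepsilon$, and put $\kappa=c\alpha/2$.

If $\delta$ is small and $|\xi|\le\delta$, then $x+\xi+sh\in K_\kappa$ for $\alpha\le s\le1$. Chebyshev's inequality on $[\alpha,1]$ gives
$$
|\sigma(x+\xi)|\le e^{\varepsilon N}\max_{K_\kappa}|\sigma|\qquad\text{for all }x\in K'.
$$
Now apply Definition 2.6 to $\sigma(\cdot+\xi)$. $\square$

## 3 A complete classification along generic paths

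We write $\pi(t)$ for the data of (POP$_t$) and make two assumptions.

**Assumption 3.1** (Admissibility). Some point satisfies all constraints strictly, and the ball constraint is inactive on the feasible set.

The admissible instances form an open semialgebraic set $\mathcal D$.

**Assumption 3.2** (Regularity). The path $\pi:T\to\mathcal D$ is of class $C^1$.

**Definition 3.3** (Stable instance). An admissible instance is *stable* if all its global minimizers are stable.

**Definition 3.4** (Island point). A feasible point $z$ with active set $J$ is an *island point* if:

- up to scaling, the active gradients satisfy exactly one linear relation $\sum_{j\in J}a_j\nabla g_j(z)=0$, and all $a_j$ are positive;
- the Hessian of $\sum_{j\in J}a_jg_j$ at $z$ is negative definite on $L=\{h:\nabla g_j(z)\cdot h=0,\ j\in J\}$;
- $\nabla f(z)$ is not a linear combination of fewer than $n$ active gradients.

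The point is *simplicial* if $L=\{0\}$, and *curved* otherwise.

We will use the following coordinates whenever the first condition holds. Renumber so that $1\in J$, normalize $a_1=1$, and put $J'=J\setminus\{1\}$. The functions $s_j=g_j$, $j\in J'$, extend by affine functions $u\in\mathbb R^{\dim L}$ to analytic coordinates centered at $z$. Write $g_1=\Gamma(u,s)$. Near $z$ the feasible set is
$$
\{(u,s):\ s\ge0,\ \Gamma(u,s)\ge0\}. \tag{2}
$$
At $z$ we have $\partial_u\Gamma=0$ and $\partial_{s_j}\Gamma=-a_j<0$. The matrix $\partial_u^2\Gamma$ represents the Hessian in the second condition. In particular, an island point is isolated in $K$.

**Definition 3.5** (Island instance). An admissible instance is an *island instance* if its unique global minimizer $z$ is an island point, LICQ holds on $K'=K\setminus\{z\}$, and all minimizers of $f$ over $K'$ are stable. Its *Green constant* is $G=G_{K'}(z)$.

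The next lemma introduces a margin $\mu$ whose sign says whether the island is present.

**Lemma 3.6.** *Let $\bar\pi$ be an island instance, with island point $z$ and relation $\bar a$. Near $\bar\pi$ there is an analytic function $\mu$, depending only on the constraints, with $\mu(\bar\pi)=0$ and $d\mu\ne0$, such that the following hold as $\pi\to\bar\pi$.*

1. *There are points $c\to z$ and numbers $a_j\to\bar a_j$ with $g_1(c)=\mu$, with $g_j(c)=0$ for $j\in J'$, and with $\nabla g_1(c)+\sum_{J'}a_j\nabla g_j(c)=0$.*
2. *If $\mu<0$, a fixed neighborhood of $z$ contains no feasible point. If $\mu\ge0$, the global minimizers tend to $z$.*
3. *If $z$ is simplicial and $\mu\ge0$, there are KKT pairs of $\pi$ tending to a strong KKT pair at $z$.*
4. *If $z$ is curved and $\mu>0$, then at a global minimizer the active set is $J$ and LICQ holds. The multipliers satisfy $\lambda_1\asymp\mu^{-1/2}$ and $\lambda_j/\lambda_1\to\bar a_j$.*
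5. *$\pi$ is an island instance if and only if $\mu=0$.*

*Proof.* The coordinates in (2) depend analytically on the constraints. In a fixed small box, $\Gamma$ is decreasing in each $s_j$, and $\Gamma(\cdot,0)$ is strongly concave with a maximizer $u_c$. Put $c=(u_c,0)$, $\mu=\Gamma(u_c,0)$ and $a_j=-\partial_{s_j}\Gamma(u_c,0)$. Adding a constant to $g_1$ adds it to $\mu$, so $d\mu\neq0$. Statement 1 follows.

The set (2) is nonempty exactly when $\mu\ge0$, and it shrinks to $z$. The rest of $K(\pi)$ lies near $K'$, where the limiting objective is larger than at $z$. This gives statement 2.

In the simplicial case, the active gradients at $z$ span $\mathbb R^n$. Expand $\nabla f(z)$ in them, and add a multiple of $\bar a$ so that the coefficients become nonnegative with one equal to zero, say that of index $i$. The other $n$ coefficients are positive, by the third condition of Definition 3.4. For nearby $\pi$, let $x$ solve $g_j(x)=0$ for $j\in J\setminus\{i\}$. In the coordinates $(g_j)_{j\in J\setminus\{i\}}$, the function $g_i$ is decreasing in each variable. Hence $x$ is feasible whenever (2) is nonempty. Its $n$ multipliers have positive limits, which proves statement 3.

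At a point of (2), the active gradients can be dependent only if all of $J$ is active and $\partial_u\Gamma=0$. This forces the point to be $c$ and $\mu=0$. So LICQ holds on (2) when $\mu>0$, and a global minimizer satisfies
$$
\partial_uf=\lambda_1\partial_u\Gamma,\qquad\partial_{s_j}f=\lambda_1\partial_{s_j}\Gamma+\lambda_j .
$$
In the curved case $\partial_uf$ has a nonzero limit, while $\partial_u\Gamma\to0$. Hence $\lambda_1\to\infty$ and $\lambda_j/\lambda_1\to\bar a_j$, so all of $J$ is active. Then $\Gamma(u,0)=0$, which gives $|\partial_u\Gamma|\asymp|u-u_c|\asymp\sqrt\mu$. This proves statement 4.

Finally, LICQ persists near $K'$. If $\mu\ne0$, it therefore holds on all of $K(\pi)$, and $\pi$ is not an island instance. If $\mu=0$, then $c$ is an island point and the unique global minimizer. Minimizers over the remaining feasible set accumulate only at minimizers over $K'$, with converging multipliers, so they are stable. This proves statement 5. $\square$

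**Theorem 3.7** (Logarithmic law). *Let $\bar\pi$ be an island instance with Green constant $G$, and let $\pi\to\bar\pi$.*

1. *If $\mu<0$, then $\operatorname{ord}(\pi)\sim\frac1{2G}\log\frac1{|\mu|}$.*
2. *If the island point is curved and $\mu>0$, then $\operatorname{ord}(\pi)\sim\frac1{4G}\log\frac1{\mu}$. Moreover $\operatorname{ord}(\bar\pi)=\infty$.*
3. *If the island point is simplicial and $\mu\ge0$, then $\operatorname{ord}(\pi)$ is bounded.*

*Proof.* We work along an arbitrary sequence $\pi\to\bar\pi$, and may pass to subsequences. Statement 3 follows from Lemmas 2.4 and 3.6. For the other statements, fix $\varepsilon\in(0,G)$. Constants may depend on $\varepsilon$.

**Lower bounds.** Let $f-\gamma=\sum\sigma_jg_j\in Q_d(g)$, with $\gamma$ bounded below by a fixed constant. Take the set $K_\kappa$ given by Lemma 2.7 for $\bar\pi$. On it all the $g_j$ are bounded away from zero, so all the $\sigma_j$ are bounded. Therefore
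$$
0\le\sigma_j\le Ce^{2d(G+\varepsilon)}\quad\text{on a fixed neighborhood of }z. \tag{3}
$$

Suppose that $\mu<0$. At the point $c$, the only negative constraint is $g_1(c)=\mu$. Evaluating the certificate at $c$ gives
$$
\gamma\le f(c)+C|\mu|e^{2d(G+\varepsilon)} . \tag{4}
$$
For $\gamma=v(\pi)$, the difference $\gamma-f(c)$ is bounded below by a positive constant. Hence $2(G+\varepsilon)\operatorname{ord}(\pi)\ge\log(1/|\mu|)-O(1)$.

Next let $\gamma=v(\pi)$, and let $x$ be a global minimizer. Every term $\sigma_jg_j$ vanishes at $x$. If $g_j(x)>0$, then the nonnegative polynomial $\sigma_j$ vanishes at $x$ together with its gradient. Differentiating the certificate shows that the numbers $\sigma_j(x)$ are KKT multipliers.

A curved island point has no multipliers, so $\operatorname{ord}(\bar\pi)=\infty$. For $\mu>0$, Lemma 3.6 gives $\sigma_1(x)\asymp\mu^{-1/2}$. With (3), we obtain $4(G+\varepsilon)\operatorname{ord}(\pi)\ge\log(1/\mu)-O(1)$.

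**Preparation for the upper bounds.** By the definition of $G$, there is a fixed polynomial $P$, of some degree $p\ge1$, such that $y=P^2$ satisfies
$$
y<1\ \text{ on }K',\qquad y(z)>Y:=e^{2p(G-\varepsilon)}>1 .
$$
Multiplication by $y$ maps $Q_d(g)$ into $Q_{d+p}(g)$. Given numbers $a_j\to\bar a_j$, put
$$
\tau=g_1+\sum_{j\in J'}a_j(1-Mg_j)^2g_j .
$$
This sequence is convergent and uniformly certified. Let $-H$ be the Hessian of its limit at $z$. By Definition 3.4, we can fix $M$ so large that $H\succ0$.

**Upper bound for $\mu<0$.** Take $c$ and $a_j$ from statement 1 of Lemma 3.6. Put $\omega=|x-c|^2$ and
$$
A_r=(r+\omega)(1-y).
$$
We first show that $A_{|\mu|}$ is uniformly certified. Its limit vanishes at $z$ and is positive on $K'$. Let $q$ be the affine function with $q(c)>0$ such that $q^2$ and $y-1$ have the same value and gradient at $c$. For fixed $\Lambda\ge1$, put $\sigma=q^2\big(\Lambda\tau+(\Lambda-1)|\mu|\big)$. Then
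$$
A_{|\mu|}-\sigma=|\mu|(q^2+1-y)+\omega(1-y)-\Lambda q^2(\tau-\mu).
$$
Each term on the right vanishes at $c$ together with its gradient. The limiting Hessian is $(y(z)-1)(\Lambda H-2I)$, which is positive definite for large $\Lambda$. So Lemma 2.3 applies.

The polynomial $(y-1)(y-Y)$ is positive on $K(\bar\pi)$, and hence uniformly certified by Lemma 2.2. Now use the identity
$$
A_{Yr}=yA_r+r(y-1)(y-Y)+\omega(1-y)^2 .
$$
It multiplies $r$ by $Y$ at a cost of $p$ in the order. After $N=\lceil\log(1/|\mu|)/\log Y\rceil$ steps, we have $A_r\in Q_{pN+O(1)}(g)$ for some $r\in[1,Y)$.

Add $A_r\ge0$ to the constraints. This does not change $K(\pi)$. Along a subsequence, the enlarged instances converge to one whose feasible set is $K'$, with the new constraint inactive there. Its minimizers are stable. Proposition 2.5 and (1) give
$$
\operatorname{ord}(\pi)\le pN+O(1)=\frac{\log(1/|\mu|)}{2(G-\varepsilon)}+O(1).
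$$

**Upper bound for a curved island and $\mu>0$.** Let $x_\pi$ be a global minimizer, with multipliers $\lambda$. Put
$$
\varphi=f-v(\pi),\qquad\omega=|x-x_\pi|^2,\qquad y_\pi=y(x_\pi),\qquad B_{r,\theta}=r\varphi+\omega(\theta-y).
$$
Form $\tau$ with $a_j=\lambda_j/\lambda_1$. By the KKT conditions, $\varphi/\lambda_1-\tau$ vanishes at $x_\pi$ together with its gradient.

Put $r_0=\Lambda/\lambda_1\asymp\sqrt\mu$ and $\theta_0=1$. The limiting Hessian of $B_{r_0,1}-\Lambda\tau$ is $\Lambda H-2(y(z)-1)I$, which is positive definite for large fixed $\Lambda$. The limit of $B_{r_0,1}$ vanishes at $z$ and is positive on $K'$. So $B_{r_0,1}$ is uniformly certified, by Lemma 2.3. The same lemma, with $\sigma=0$, shows that
$$
F=C\omega+(y_\pi-y)\varphi
$$
is uniformly certified for large fixed $C$.

Define $r_{i+1}=r_iy_\pi/\theta_i$ and $\theta_{i+1}=\theta_i+Cr_i/\theta_i$. Expanding both sides gives
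$$
\theta_iB_{r_{i+1},\theta_{i+1}}=yB_{r_i,\theta_i}+\omega(\theta_i-y)^2+r_iF .
$$
Thus each step again costs $p$ in the order.

Fix $\delta>0$ so small that $\Theta:=1+C\delta Y/(Y-1)<y(z)/Y$. For $\pi$ close to $\bar\pi$, we then have $y_\pi/\Theta\ge Y$. As long as $r_0,\dots,r_{i-1}<\delta$, induction shows that these numbers grow by factors of at least $Y$, and that
$$
1\le\theta_i\le1+C\sum_{l<i}r_l\le\Theta .
$$
Let $N$ be the first index with $r_N\ge\delta$. Then $N\le\log(1/\mu)/(2\log Y)+O(1)$, with $r_N\in[\delta,\delta y_\pi]$ and $\theta_N\in[1,\Theta]$. The polynomial $B=B_{r_N,\theta_N}$ lies in $Q_{pN+O(1)}(g)$ and converges along a subsequence.

Add $B\ge0$ to the constraints. The difference
$$
\varphi-B/r_N=\omega(y-\theta_N)/r_N
$$
vanishes at $x_\pi$ together with its gradient. Its limiting Hessian is positive definite because $y(z)>\Theta$. The limit of $\varphi$ vanishes at $z$ and is positive on $K'$. Lemma 2.3 for the enlarged constraints, followed by (1), gives
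$$
\operatorname{ord}(\pi)\le pN+O(1)\le\frac{\log(1/\mu)}{4(G-\varepsilon)}+O(1).
$$
Letting $\varepsilon\to0$ completes the proof. $\square$

We next show that a generic path meets no other kind of instance. We use standard facts on dimension, stratification and selection for semialgebraic sets [2].

**Proposition 3.8.** *The admissible instances that are neither stable nor island instances form a semialgebraic set of codimension at least two.*

*Proof.* All the conditions involved are semialgebraic. We distinguish two cases.

**A. LICQ fails at a feasible point.** Let $\Delta$ be the set of admissible tuples $g$ for which this happens. Sard's theorem, applied to shifts of the constant terms, shows that $\Delta$ has codimension at least one.

A *witness* for $g$ is a feasible point $z$ together with a nonzero relation $a$ among its active gradients, taken up to scaling. Call $g$ *simple* if it has exactly one witness, the support of $a$ is the whole active set, and the Hessian of $\sum a_jg_j$ is nondegenerate on $L$.

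We claim that the non-simple tuples in $\Delta$ have codimension at least two. Otherwise they contain a smooth hypersurface $\mathcal H$ that is relatively open in $\Delta$. Take any $C^1$ selection $(z,a)$ of witnesses on an open part of $\mathcal H$, with $a$ of constant support. Differentiating $g_j(z)=0$ on that support and summing with weights $a_j$ shows that the tangent hyperplane is
$$
\Big\{\dot g:\ \sum_ja_j\dot g_j(z)=0\Big\}.
$$
Testing on affine $\dot g_j$ shows that this hyperplane determines the witness. Two distinct selections are therefore impossible. After shrinking $\mathcal H$, each of its elements has a unique witness.

Take $g\in\mathcal H$. Add small positive constants to the constraints outside the support of $a$, and add $\eta|x-z|^2$ to one constraint in the support. The result lies in $\Delta$, hence in $\mathcal H$, and it is simple for small $\eta\ne0$. This contradiction proves the claim.

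Now fix a simple $g$. For almost every $f$, the following hold.

- The vector $\nabla f(z)$ satisfies the third condition of Definition 3.4.
- The global minimizer is unique, because the optimal value is concave in $f$ and so differentiable almost everywhere.
- Every local minimizer other than $z$ satisfies strict complementarity and the second-order sufficient condition, and hence is stable. Indeed, at points satisfying LICQ these conditions hold after almost every linear perturbation of the objective [14].

The exceptional pairs $(f,g)$ thus have codimension at least two. Consider any other pair. If $z$ is not the global minimizer, the instance is stable. Suppose that it is.

If $a$ has entries of both signs, then MFCQ holds at $z$. By the first item, the gradients in the support of any multiplier span $\mathbb R^n$. So $z$ is stable.

Otherwise we may take $a>0$ and use (2). If $\partial_u^2\Gamma$ were not negative definite, it would be positive on a nonempty open symmetric cone. That cone would contain a direction $h$ with $\partial_uf\cdot h<0$. The points $(\eta h,0)$, for small $\eta>0$, would be feasible and better than $z$. So $z$ is an island point, and the instance is an island instance.

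**B. LICQ holds on $K$, and some global minimizer $z$ is not stable.** Fix $z$ and its active set $J$. The instances for which $z$ is a KKT point with this active set and LICQ form a manifold $\mathcal M$ of codimension $n$. On $\mathcal M$, the multipliers and the Hessian of $f$ vary freely. Since $z$ ranges over $\mathbb R^n$, it suffices to find two independent conditions on $\mathcal M$.

Two vanishing multipliers of active constraints give two conditions. If at most one vanishes, the second-order necessary condition holds on at least a half-space of $T_\lambda$, and hence on all of $T_\lambda$. Since $z$ is not stable, the Hessian on $T_\lambda$ is then singular. This is one condition. A vanishing multiplier, or a kernel of dimension at least two, gives a second.

There remains the case of positive multipliers and kernel $\mathbb Rh$. Minimality forces the third derivative of $f$ to vanish along a curve in $\{g_j=0,\ j\in J\}$ with tangent $h$. We show that this closed condition has empty interior in the stratum under consideration. Put $w=x-z$.

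- If $D\ge3$, add a small multiple of $(h\cdot w)^3$ to $f$.
- If $D=2$ and $J$ contains an index $j$, add $\eta|w|^2$ to $g_j$ and $\lambda_j\eta|w|^2$ to $f$, so that $h^T\nabla^2g_jh\ne0$. Then add a small multiple of $(h\cdot w)(\nabla g_j(z)\cdot w)$ to $f$.

These changes preserve the stratum and can make the third derivative nonzero. Finally, if $D=2$ and $J=\emptyset$, then $f$ is a quadratic with a singular Hessian and a critical point. This already has codimension two in the space of objectives. $\square$

**Theorem 3.9** (Main result). *For all $n,m\ge1$ and $D\ge2$, there is an open dense set of paths in $C^1(T,\mathcal D)$ with the following property. There are finitely many interior times $t_i$ at which $\pi(t_i)$ is an island instance, with Green constant $G_i\in(0,\infty)$. At all other times the instance is stable and $\operatorname{ord}(t)$ is locally bounded. As $t\to t_i$,*
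$$
\frac{\operatorname{ord}(t)}{\log(1/|t-t_i|)}\longrightarrow
\begin{cases}
\dfrac1{2G_i}&\text{on the empty side},\\[2mm]
\dfrac1{4G_i}&\text{on the occupied side of a curved island}.
\end{cases}
$$
*For a curved island, $\operatorname{ord}(t_i)=\infty$. For a simplicial island, the order is bounded near $t_i$ on the occupied side, including at $t_i$.*

*Proof.* By Lemma 3.6, the island instances form a smooth semialgebraic hypersurface $\mathcal W$, given locally by $\mu=0$. Let $\Sigma$ be the closure in $\mathcal D$ of the union of $\overline{\mathcal W}\setminus\mathcal W$ and the set in Proposition 3.8. Then $\Sigma$ has codimension at least two, and $\mathcal W\cup\Sigma$ is closed in $\mathcal D$.

Consider the paths that avoid $\Sigma$, are transverse to $\mathcal W$, and have their endpoints off $\mathcal W$. They form an open set. This set is dense, by smooth approximation and Sard's theorem applied to constant translations.

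Such a path meets $\mathcal W$ finitely many times, and $\mu(\pi(t))$ has a simple zero at each crossing. Proposition 2.5 and Theorem 3.7 give the conclusions. $\square$

We can now describe the trajectory of the relaxation. Let $\mathcal P_d^*(t)$ be the set of restrictions to $\mathbb R[x]_D$ of the optimal functionals $\ell$ at order $d$ and time $t$. Let $\delta_x$ denote evaluation at $x$, and let $z_i$ be the island point at time $t_i$.

**Theorem 3.10.** *Take a path as in Theorem 3.9 and $\varepsilon>0$. The following hold for all large $d$.*

1. *If $|t-t_i|\ge e^{-(2G_i-\varepsilon)d}$ for every $i$, then the relaxation is exact and*
$$
\mathcal P_d^*(t)=\operatorname{conv}\{\delta_x:\ x\text{ is a global minimizer at time }t\}.
$$
2. *If $t$ is on the empty side of $t_i$ and $0<|t-t_i|\le e^{-(2G_i+\varepsilon)d}$, then the relaxation is not exact. As $d\to\infty$, the points $(\ell(x_1),\dots,\ell(x_n))$, for $\ell\in\mathcal P_d^*(t)$, tend to $z_i$ uniformly over these times. The distance from $z_i$ to the feasible set stays bounded away from zero.*

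*In particular, if there is an island time, the set of times at which order $d$ is not exact has measure $\exp(-(2\min_iG_i+o(1))d)$. Otherwise this set is empty for large $d$.*

*Proof.* Near $t_i$ we have $|\mu|\asymp|t-t_i|$. The bounds of Proposition 2.5 and Theorem 3.7 hold on neighborhoods in the space of data, and $\mu$ does not depend on the objective. By compactness of $T$, at the times in statement 1 the order $d$ is therefore exact for all objectives near $f_t$.

Let $\ell$ be optimal and $\psi\in\mathbb R[x]_D$. Then $\ell(f_t)=\min_Kf_t$, and $\ell(f_t+s\psi)\ge\min_K(f_t+s\psi)$ for small $s>0$. Subtract, divide by $s$, and let $s\to0$. This shows that $\ell(\psi)$ is at least the minimum of $\psi$ over the global minimizers. By separation, the restriction of $\ell$ lies in the stated convex hull. The reverse inclusion is immediate.

For statement 2, apply (4) with $\varepsilon/4$ in place of $\varepsilon$. The value of the relaxation is at most $f_{t_i}(z_i)+o(1)$, so it is not exact. Given $\eta>0$, choose $\Lambda>0$ such that
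$$
\eta+\Lambda\big(f_t-f_{t_i}(z_i)\big)-|x-z_i|^2
$$
is positive on the feasible set when $t=t_i$. By Lemma 2.2, this polynomial is uniformly certified as $t\to t_i$. Hence $\ell(|x-z_i|^2)\le\eta+o(1)$ for every optimal $\ell$. Since $\ell$ is nonnegative on squares, the squared distance from its vector of first moments to $z_i$ satisfies the same bound. The assertion about the feasible set is statement 2 of Lemma 3.6. $\square$

## 4 Examples

In each example $R$ is large enough for the ball constraint to be redundant.

### 4.1 Stable times

Near $t=0$, consider
$$
\min\{(x-t)^2:\ x(1-x)\ge0\}\qquad\text{and}\qquad\min\{tx-x^2:\ 1-x^2\ge0\}.
$$
The first problem loses strict complementarity at $t=0$, and its minimizer is $\max(t,0)$. In the second, the minimizer jumps from $1$ to $-1$. Both instances are stable at $t=0$, so one fixed order follows them. In the terminology of [1], the trajectory $\mathcal P_d^*$ has a non-differentiable point in the first case and a discontinuous isolated multiple point in the second.

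### 4.2 A simplicial island

The problem of [5] is
$$
\min\{x:\ 1-x^2\ge0,\ \ x+(1-t)x^2\ge0\}.
$$
At $t=0$ the feasible set is $\{-1\}\cup[0,1]$, and $-1$ is a simplicial island point. It disappears for $t>0$. Chebyshev polynomials give $G_{[0,1]}(-1)=\log(3+2\sqrt2)$. Hence
$$
\operatorname{ord}(t)\sim\frac{\log(1/t)}{2\log(3+2\sqrt2)}\qquad\text{as }t\downarrow0 .
$$
Equivalently, the threshold of exactness at order $d$ is $(17+12\sqrt2)^{-d+o(d)}$. For $t\le0$ the order is one, since $2(x+1)=(x+1)^2+(1-x^2)$.

### 4.3 A curved island

Let $a\in\mathbb R^n$ with $|a|>1$, and consider
$$
\min\{-a\cdot x:\ (1-|x|^2)(|x-a|^2-t)\ge0\}.
$$
The feasible set is the unit ball, together with a ball of radius $\sqrt t$ around $a$ for small $t\ge0$. At $t=0$ we have an island instance with curved island point $a$, and $\mu=(|a|^2-1)t+O(t^2)$. Chebyshev polynomials in the direction of $a$ give $G=\log(|a|+\sqrt{|a|^2-1})$. The order is asymptotic to $\log(1/|t|)/(2G)$ as $t\uparrow0$ and to half of this as $t\downarrow0$. It is infinite at $t=0$.

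By Lemma 3.6, the crossings in this example and the previous one persist under every small $C^1$ perturbation of the path.

### 4.4 A non-generic path

Genericity cannot be dropped. Following the idea of Stengle's example [15], consider
$$
\min\{x:\ x^3+tx\ge0,\ \ 1-x\ge0\},\qquad t>0 .
$$
In a certificate of order $d$, the multiplier $\sigma_1$ of the first constraint satisfies $\sigma_1(0)=1/t$ and $0\le x^2\sigma_1\le1$ on $[0,1]$. Applying Markov's inequality twice gives $2/t\le4(2d)^4$. Thus $\operatorname{ord}(t)\ge(32t)^{-1/4}$.

## 5 Discussion

The table summarizes the classification, with $\Lambda_t=\log(1/|t-t^*|)$.

| Time $t^*$ | Type in [6] | Empty side | At $t^*$ | Occupied side |
|---|---|---|---|---|
| Stable | 1, 2, or 5 with MFCQ | not applicable | bounded nearby | not applicable |
| Simplicial island | 5 without MFCQ | $\sim\Lambda_t/(2G)$ | finite | bounded |
| Curved island | 4 | $\sim\Lambda_t/(2G)$ | infinite | $\sim\Lambda_t/(4G)$ |

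On a generic path, the kinks and jumps of a trajectory described in [1] do not by themselves make the order diverge. It diverges exactly where the optimal *value* jumps.

The two constants come from the size of a multiplier. Excluding a vanished island requires a multiplier of size $|t-t^*|^{-1}$, while certifying a minimizer on a small curved island requires one of size $|t-t^*|^{-1/2}$. The Green function converts these sizes into degrees. In particular, once the island point is given, the leading constant depends neither on the objective nor on the polynomials chosen to describe $K'$.

Allowing products of constraints in the certificates does not change the constants. Estimate (3) applies to the multiplier of each product, and both lower bounds follow as before. The upper bounds remain valid because the cone of certificates only grows.

## 6 Conclusion

Along a generic path, the exact order of the moment-SOS hierarchy is locally bounded away from finitely many island times, and we have determined its asymptotics at each of them. A single parametric SDP of order $d$ therefore tracks the global minimizers outside a set of times that is exponentially small in $d$.

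Two questions remain open. First, we have not treated equality constraints. With them, the lower bounds would need a version of Lemma 2.7 on a moving, possibly singular variety. Second, our genericity statement refers to the full space of coefficients. Theorem 3.7 applies to any structured family that meets its explicit hypotheses, but such a family may also pass through singularities that a generic path avoids.
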